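# Rank-Deficient Tangent Kernels Force Neural Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Seleznova et al. derived Neural Collapse (NC) from a block structure of the Neural Tangent Kernel (NTK), provided that an invariant of the dynamics vanishes. An exactly block-structured features kernel has full rank, whereas the kernel of a backbone with $P$ parameters has rank at most $P$. We ask what this constraint changes. We study the Gaussian kernel with $P$ degrees of freedom whose mean is block-structured, and train on $N$ samples from $C$ classes with unregularized mean squared error (MSE) loss. There are two sharp thresholds. Below $P=N$, gradient flow reaches NC from almost every initialization, up to an error that vanishes as $P$ grows. Between $P=N$ and $P=(C-1)N$, and away from integer values of $P/N$, every local minimizer is collapsed, but an open set of trajectories escapes to infinity. Above $P=(C-1)N$, every affinely independent configuration of class means is stable. The classes need not be balanced, and we compute the remaining within-class covariance to leading order.

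## 1 Introduction

Theories of trained Deep Neural Networks (DNNs) often let the last-layer features move freely, on the grounds that the network has very many parameters. The MSE loss then has no preference among the many feature geometries that fit the labels, and something else must select one. We show that a shortage of parameters can make the selection.

**Neural Collapse.** Papyan, Han and Donoho [1] observed that, late in training, the features of each class concentrate at one point. These points form a simplex equiangular tight frame (ETF), and the classifier becomes proportional to that frame. Explanations for MSE loss rely on a penalty [2, 3], a renormalization [4], or a special initialization [5].

**Block-structured NTK.** Seleznova, Weitzner, Giryes, Kutyniok and Chou [6] proposed the alignment of the NTK [7] with the labels as a cause of NC. Their kernel takes one value on the diagonal, one within classes and one across classes. They find a matrix invariant of gradient flow, and derive NC for balanced classes when this invariant and the global feature mean are zero. Some condition on the invariant is necessary, so collapse in their model depends on the initialization.

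**Rank of the kernel.** With $n$ features and $N$ samples, the features kernel of [6] has rank $nN$. For ResNet20 on CIFAR10, one of their test cases, $nN$ is 3.2 million, while the network has about 0.27 million parameters. Its kernel may be close to the block structure entry by entry, but most of its eigenvalues are zero. We therefore ask: *Does a block-structured kernel lead to neural collapse when it is built from only $P$ parameters?*

**Contribution.** In Section 3 we keep the block structure as the mean of the kernel and let $P$ parameters contribute independently. Our results are the following.

- We determine how the backbone responds to an arbitrary, possibly ill-conditioned, classifier (Section 4).
- We show that below $P=(C-1)N$ every critical point is either collapsed or a strict saddle (Section 5.1). The same ETF appears for all class proportions.
- We prove that below $P=N$ almost every trajectory converges to a collapsed point (Section 5.2). This needs no weight decay, no normalization, and no condition on an invariant or on the global mean.
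- We prove that both thresholds are sharp (Section 5.2).

To our knowledge, these are the first results in which NC is forced by an *upper* bound on the number of parameters. Appendix A compares them with earlier work.

## 2 Preliminaries

There are $C\ge2$ classes, and we write $d:=C-1$. The sample $x_i$, $i\in[N]$, has class $c(i)$ and label $e_{c(i)}\in\mathbb R^C$. Class $c$ has $m_c$ samples, and $\pi:=(m_c/N)_{c\le C}$. The network is $f(x)=Wh(x)+b$, with features $h(x)\in\mathbb R^n$ and $n>C$. We write $H\in\mathbb R^{n\times N}$ for the feature matrix, $\langle h\rangle_c$ for the class means and $\langle h\rangle$ for the global mean. The within-class covariance is
$$\Sigma_W:=\frac1N\sum_i\big(h(x_i)-\langle h\rangle_{c(i)}\big)\big(h(x_i)-\langle h\rangle_{c(i)}\big)^\top .$$
The norm $\|\cdot\|$ is the Euclidean or Frobenius norm. Error terms $O(\cdot)$ in matrices and linear maps are measured in operator norm.

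### 2.1 Neural Collapse

**Definition 2.1.** A network is *$\varepsilon$-collapsed* if there are a scale $a>0$ and a frame $T\in\mathbb R^{n\times C}$ with $T^\top T=I_C-\frac1C\mathbf 1\mathbf 1^\top$ such that
$$\max_i\|h(x_i)/a-Te_{c(i)}\|\le\varepsilon,\qquad \|aW-T^\top\|\le\varepsilon,\qquad \|b-\tfrac1C\mathbf 1\|\le\varepsilon .$$

Up to $O(\varepsilon)$, this gives variability collapse (NC1), the ETF structure (NC2) and self-duality (NC3). It also gives $f(x_i)=e_{c(i)}+O(\varepsilon)$. For small $\varepsilon$, the classifier therefore labels all training samples correctly and agrees on them with the nearest class center rule (NC4).

### 2.2 Neural Tangent Kernel and MSE Loss

Let $\theta\in\mathbb R^P$ be the backbone parameters and $J_i\in\mathbb R^{n\times P}$ the Jacobian of $h(x_i)$. The features kernel is $\Theta^h(x_i,x_j)=J_iJ_j^\top$. Training is gradient flow in $(W,\theta,b)$ on
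$$\mathcal L=\frac12\sum_i\|f(x_i)-e_{c(i)}\|^2 .$$
The features then evolve by
$$\dot h(x_i)=-\sum_j\Theta^h(x_i,x_j)\,W^\top\big(f(x_j)-e_{c(j)}\big).\tag{1}$$

## 3 Block Structure with Finitely Many Parameters

Fix $\kappa_d>\kappa_c>\kappa_n\ge0$. Let $K_{ij}$ equal $\kappa_d$ if $i=j$, $\kappa_c$ for distinct samples of one class, and $\kappa_n$ otherwise. The dynamics studied in [6] is (1) with the constant kernel $\Theta^h(x_i,x_j)=K_{ij}I_n$. We also keep the kernel constant, but require this identity only in expectation.

**Assumption 3.1.** The features are $h(x_i)=J_i\theta$. The matrices $J_i$ are drawn once, before training. They are centered and jointly Gaussian, with
$$\mathbb E\,(J_i)_{kp}(J_j)_{lp'}=\tfrac1P\,K_{ij}\,\delta_{kl}\,\delta_{pp'} .$$

Thus $\Theta^h$ is a Wishart matrix with mean $K\otimes I_n$ and rank $\min(P,nN)$. By Bernstein's inequality, all its entries are typically within $O(\sqrt{\log(nN)/P})$ of the block structure. The kernel of [6] is the limit $P\to\infty$. No offset is needed in $h$ when one linearizes a homogeneous backbone, because Euler's identity puts the initial features in the range of the Jacobian.

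Put
$$M:=N-C,\qquad \alpha:=\frac PM,\qquad \eta:=\sqrt{\frac{n\log N}{P}} .$$

**Assumption 3.2.** For a fixed $\delta\in(0,1)$, every $\pi_c$ is at least $\delta$, and $\alpha$ is at distance at least $\delta$ from $\{1,\dots,d\}$. Moreover, $\eta$ is below a sufficiently small constant.

Both assumptions hold from now on. Constants, including those in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $C,\delta,\kappa_d,\kappa_c,\kappa_n$. *With high probability* means with probability at least $1-N^{-n}$ over the Jacobians.

## 4 Dynamics with a Rank-Deficient Kernel

### 4.1 Features Decomposition

As in [6], we separate the class means from the within-class part. Let the columns of $\Phi\in\mathbb R^{C\times d}$ be an orthonormal basis of $\mathbf 1^\perp$. Let those of $\Psi\in\mathbb R^{N\times M}$ be an orthonormal basis of the vectors that sum to zero on each class. Set
$$\mu:=\kappa_d-\kappa_c,\quad \beta:=\sqrt{\kappa_c-\kappa_n},\quad \lambda:=\frac{\mu M}{\beta^2NP},\quad \Upsilon:=\Phi^\top(\operatorname{diag}\pi-\pi\pi^\top)\Phi .$$
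Define three matrix-valued linear maps of $\theta$ and a target matrix:
$$B\theta:=\beta^{-1}[\langle h\rangle_1,\dots,\langle h\rangle_C]\Phi,\qquad Z\theta:=\sqrt{\tfrac{P}{\mu M}}\,H\Psi,$$
$$X\theta:=\big[(B\theta)\Upsilon^{1/2},\ \sqrt\lambda\,Z\theta\big],\qquad y:=[\Upsilon^{1/2},0]\in\mathbb R^{d\times(N-1)} .$$

**Theorem 4.1.** *In the coordinates $V:=\beta\Phi^\top W$, $w_0:=\beta W^\top\mathbf 1/\sqrt C$ and $b':=b+W\langle h\rangle-\pi$,*
$$\tfrac2N\mathcal L=\|VX\theta-y\|^2+\|w_0^\top X\theta\|^2+\|b'\|^2,\tag{2}$$
*and $\Sigma_W=\beta^2\lambda\,(Z\theta)(Z\theta)^\top$. The eigenvalues of $\Upsilon$ lie in $[\delta,1]$. Column $j$ of $Z\theta$ is $G_j\theta/\sqrt M$, where the $G_j\in\mathbb R^{n\times P}$ are independent standard Gaussian matrices, independent of the class means of the Jacobians.*

The proof is in Appendix B.1. The main term of (2) equals
$$\|(VB\theta-I_d)\Upsilon^{1/2}\|^2+\lambda\|VZ\theta\|^2 .$$
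For fixed parameters, the last term has mean $\lambda\|V\|^2\|\theta\|^2$, which resembles weight decay. During training, however, $\theta$ adapts to $Z$ and cancels part of this term. The next theorem accounts for this.

### 4.2 Response of the Backbone

Let $\alpha<d$ and $q:=\lfloor\alpha\rfloor$. Write $V=\sum_{k\le d}\sqrt{s_k}\,v_ku_k^\top$ for a singular value decomposition with $s_1\ge\dots\ge s_d\ge0$. Call $V$ *normalized* if $s_{q+1}=1$. Its top $q$ singular values may be arbitrarily large. Define the symmetric $P\times P$ matrix $S$ by $\theta^\top S\theta=\|VZ\theta\|^2$, and put
$$\tau:=\tfrac1P\operatorname{tr}S^{-1},\qquad \tau_2:=\tfrac1P\operatorname{tr}S^{-2},\qquad D:=I_n+\alpha\tau V^\top V .$$

**Theorem 4.2.** *Let $\alpha<d$. With high probability, the following holds for all normalized $V$ simultaneously. We have $S^{-1}=O(1)$, $\tau\asymp\tau_2\asymp1$ and*
$$\sum_{k=1}^d\frac{\tau s_k}{1+\alpha\tau s_k}=1+O(\eta).\tag{3}$$
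*For every $\Omega\in\mathbb R^{n\times d}$, the parameters $\theta=S^{-1}B^*\Omega$ satisfy*
$$h(x_i)=\beta\tau\,\Omega\Phi^\top e_{c(i)}+O(\eta\|\Omega\|)\quad\text{for all }i,\tag{4}$$
$$D\,(Z\theta)(Z\theta)^\top D=\|\Omega\|^2\big(\tau_2I_n+O(\eta)\big).\tag{5}$$
*In particular, $BS^{-1}B^*=\tau I+O(\eta)$.*

The proof is in Appendix B.2. The $k$-th term $p_k$ of (3) can be read as the share of the parameters spent on output direction $k$. For well-conditioned $V$, the best loss over $\theta$ is $\lambda\sum_k(1/p_k-\alpha)$ to leading order (see Lemma B.2). Equal shares minimize this, and they correspond to equal singular values. This is the source of the ETF.

## 5 Rank Deficiency Drives Neural Collapse

### 5.1 Landscape

**Theorem 5.1.** *Let $\alpha<d$. With high probability, $\mathcal L$ attains its minimum, and every critical point with positive semidefinite Hessian is $O(\eta)$-collapsed. At each such point, the scale $a$ and the frame $T$ can be chosen so that also*
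$$\frac{\Sigma_W}{a^2}=\frac{\kappa_d-\kappa_c}{(\kappa_c-\kappa_n)P}\Big[(d-\alpha)\,TT^\top+\frac{d^2}{d-\alpha}\,(I_n-TT^\top)+O(\eta)\Big].\tag{6}$$

The proof is in Appendix B.3.

### 5.2 Neural Collapse

Our main result describes gradient flow in all three regimes. It is proved in Appendix B.4.

**Theorem 5.2.**

1. *Let $\alpha<1$. With high probability, gradient flow converges to an $O(\eta)$-collapsed point from Lebesgue-almost every initialization.*
2. *Let $1<\alpha<C-1$. With high probability, almost every trajectory either converges to an $O(\eta)$-collapsed point or tends to infinity. The second case occurs. For each $\varepsilon>0$, a nonempty open set of initializations gives trajectories that tend to infinity, with singular values $\sigma_2(\Phi^\top W)\le\varepsilon\,\sigma_1(\Phi^\top W)$ at all times.*
3. *Let $\alpha>C-1$. Fix any $H_0\in\mathbb R^{n\times C}$ and $W_0\in\mathbb R^{C\times n}$ with $H_0\mathbf 1=0$, $\mathbf 1^\top W_0=0$ and $W_0H_0=\Phi\Phi^\top$. Almost surely, there are zero-loss points with $W=W_0$, with centered class means $[\langle h\rangle_1,\dots,\langle h\rangle_C]\Phi\Phi^\top=H_0$, and with $\operatorname{tr}\Sigma_W$ arbitrarily large. All of them are Lyapunov stable.*

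We add several remarks.

**(1) Sharpness:** For $C\ge3$, a collapsed point has $\sigma_2/\sigma_1$ close to one, so the escaping trajectories of part 2 never approach collapse. Hence the threshold in part 1 cannot be raised. Part 3 shows the same for Theorem 5.1. For two classes the thresholds coincide.

**(2) Invariant and global mean:** The exact block model belongs to the third regime, where the loss selects no geometry. This is why [6] needs a condition on the invariant. In the first regime no such condition is needed. For balanced classes, the zero global mean assumed in [6] now follows, up to $O(\eta)$, from Definition 2.1.

**(3) Necessity of alignment:** Suppose instead that $\kappa_c=\kappa_n$, with $\alpha<d$. Lemma B.1(b) still gives $\operatorname{tr}\Sigma_W\gtrsim\|\theta\|^2/P$. Differences of class-mean Jacobians now have entries of variance $O(1/(NP))$, so $\|\langle h\rangle_c-\langle h\rangle_{c'}\|^2\lesssim\|\theta\|^2/N$. Since $P<dN$, no parameter value is $\varepsilon$-collapsed for a small constant $\varepsilon$. Alignment and rank deficiency are thus both needed.

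**(4) Remaining variability:** By (6), $\operatorname{tr}\Sigma_W/a^2\asymp n/P$. The error $O(\eta)$ is therefore optimal up to the factor $\sqrt{\log N}$. As $\alpha$ approaches $d$, the coefficient inside the span of the frame tends to zero, while the one outside it diverges.

**(5) Imbalanced classes:** The class proportions affect neither the limiting frame nor the leading term of (6). In regularized unconstrained features models, imbalance distorts the frame [8, 9].

**(6) Unequal parameters:** Theorems 5.1 and 5.2 remain true if all $J_i$ are multiplied on the right by one invertible matrix. This is a linear change of $\theta$, and the facts about the flow used in Appendix B.4 hold in any linear coordinates for $\theta$. The parameters may therefore contribute very unequally to the kernel.

## 6 Conclusions

Two kernels whose entries agree up to $o(1)$ can give opposite answers about NC. With the exact block kernel, collapse depends on the initialization. With its Wishart version of rank below $N$, collapse occurs from almost every initialization. The thresholds are set by the number of samples and the number of label constraints, and do not involve the feature dimension.

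## 7 Limitations and Future Work

Our kernel is constant in time, as in [6], and its Jacobians are Gaussian. We do not explain how alignment arises, and we have not tested the thresholds on real networks. The number of classes is fixed, and neighbourhoods of the values $\alpha=1,\dots,C-1$ are excluded. In the middle regime we do not estimate how likely a standard random initialization is to escape. Cross-entropy loss and evolving kernels remain open.

## A Related works

**NC with MSE loss.** The closest work is [6], which names random kernels and imbalanced classes among its open directions. Mixon et al. [5] obtain collapse on an invariant subspace of initializations. Han et al. [4] renormalize the features and keep the classifier optimal. With weight decay, the unconstrained features landscape has only global minimizers and strict saddles [2], as it does for cross-entropy [10]. Results beyond free features [3, 11] also use a penalty. Min et al. [12] use none, but need separable data of a special kind, a small initialization and the implicit bias of classification losses. Theorem 5.1 gives a strict saddle property for the plain MSE loss.

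**NC, data and dimension.** Hong and Ling [13] study regularized shallow networks on Gaussian mixtures. They show that exactly collapsed minimizers exist when the input dimension is large enough. Our thresholds answer a different question, namely when all alternatives to collapse are unstable, and they point in the opposite direction. Kernel expressions for NC metrics appear in [14, 15].

**Borrowed ideas.** That noise acts as a ridge penalty goes back to Bishop [16]. Wishart models of Jacobians appear in [17]. Our proof of (3) follows the leave-one-out method of [18], and the pole in (6) is of the kind known from ridgeless regression [19]. Testing the Hessian along the kernel of the classifier is taken from [2, 10]. The escaping trajectories lie in a spurious valley in the sense of [20].

## B Proofs

We use the following published results.

- **(T1)** [21, Corollary 5.35]. A standard Gaussian $k\times l$ matrix with $k\ge l$ has all singular values within $\sqrt l+t$ of $\sqrt k$, with probability at least $1-2e^{-t^2/2}$.
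- **(T2)** [22]. If $g\sim\mathcal N(0,I_P)$, $\|A\|_{\rm op}\le1$ and $0<t\le1$, then $|g^\top Ag-\operatorname{tr}A|\le tP$ with probability at least $1-2e^{-c_0Pt^2}$. Applied in dimension $2P$, this also covers bilinear forms in two correlated Gaussian vectors.
- **(T3)** Consider the gradient flow of a nonnegative analytic function. Each trajectory tends to infinity or converges to a critical point [23]. The initial points that converge to critical points with a negative Hessian eigenvalue form a null set ([24, Theorem 2], applied to the time-one map). Local minimizers are Lyapunov stable [25].

### B.1 Proof of Theorem 4.1

Let $R_1:=W[\langle h\rangle_1,\dots,\langle h\rangle_C]+b\mathbf 1^\top-I_C$. Then
$$\tfrac2N\mathcal L=\operatorname{tr}\big(R_1\operatorname{diag}(\pi)R_1^\top\big)+\operatorname{tr}(W\Sigma_WW^\top).$$
We have $\Sigma_W=H\Psi\Psi^\top H^\top/N=\beta^2\lambda(Z\theta)(Z\theta)^\top$. Also
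$$\operatorname{diag}\pi=\pi\pi^\top+\Phi\Upsilon\Phi^\top,\qquad R_1\pi=b',\qquad R_1\Phi=\beta WB\theta-\Phi .$$
Substituting $\beta W=\Phi V+\mathbf 1w_0^\top/\sqrt C$ gives (2).

For $z\perp\mathbf 1$, the variance $\min_t\sum_c\pi_c(z_c-t)^2$ lies between $\delta\|z\|^2$ and $\|z\|^2$. This bounds $\Upsilon$.

Finally, $K\Psi=\mu\Psi$, and the class indicators are orthogonal to $\Psi$. So the matrices $G_j:=\sqrt{P/\mu}\sum_i\Psi_{ij}J_i$ are standard Gaussian. They are uncorrelated with each other and with the class means $\bar J_c$ of the Jacobians. ∎

For later use, corresponding entries of $\bar J_1,\dots,\bar J_C$ have covariance $\bar K/P$, where
$$\bar K=\beta^2I_C+\kappa_n\mathbf 1\mathbf 1^\top+\mu\operatorname{diag}(1/m_c),\qquad \Phi^\top\bar K=\beta^2\Phi^\top+O(1/N).\tag{7}$$
When $\alpha<d$, we have $\lambda\asymp1/P$, and both $\lambda$ and $1/N$ are $O(\eta^2)$.

### B.2 Proof of Theorem 4.2

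**Lemma B.1.** *Let $\alpha<d$. With probability at least $1-\frac12N^{-n}$, the following holds for all $\theta$, all unit $w\in\mathbb R^n$, and all $U_k\in\mathbb R^{n\times k}$ with orthonormal columns.*

*(a) $J_i=O(1)$ for all $i$, $B=O(1)$, and $\|w^\top Z\theta\|\lesssim\|\theta\|$.*

*(b) $\|U_{q+1}^\top Z\theta\|\gtrsim\|\theta\|$, even after any one column of $Z\theta$ is deleted.*

*(c) The map $\theta\mapsto(B\theta,U_q^\top Z\theta)$ has a right inverse of norm $O(1)$.*

*Proof.* For fixed $w$ and $U_k$, apply (T1). In (b) there are at least $(q+1)(M-1)$ rows and $P\le(q+1-\delta)M$ columns. In (c), whiten $B$ using (7). There are then $nd+qM$ independent rows, which is at most $(1-\delta/(2d))P$. Their variances $1/P$ and $1/M$ are comparable if $q\ge1$. Each bound fails with probability $O(e^{-c_1P})$ for a constant $c_1>0$.

A $\frac12$-net extends (a) to all $w$. Given (a), the maps in (b) and (c) are $O(1)$-Lipschitz in $U_k$, so nets of small constant mesh suffice. The total failure probability is $Ne^{O(n)-c_1P}$, and $P=\eta^{-2}n\log N$. ∎

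We turn to the theorem. Put $Q:=V^\top V$, $U_q:=[u_1,\dots,u_q]$ and $Z_q:=U_q^\top Z$. Then
$$S=Z_q^*\operatorname{diag}(s_1,\dots,s_q)Z_q+S_0,$$
where $S_0$ collects the terms with $k>q$ and is $O(1)$. If $q=0$, all terms with $Z_q$ are absent.

**Step 1: a priori bounds.** Part (b) of the lemma gives $S^{-1}=O(1)$. The form of $S$ agrees with that of $S_0$ on $\ker Z_q$, which has dimension at least $P-qM\gtrsim P$. So a fixed fraction of the eigenvalues of $S$ are $O(1)$, and $\tau\asymp\tau_2\asymp1$.

The equation $S\theta=g$ is equivalent to
$$\mathcal K\binom\theta\xi=\binom g0,\qquad \mathcal K:=\begin{pmatrix}S_0&Z_q^*\\ Z_q&-\operatorname{diag}(s_1^{-1},\dots,s_q^{-1})\end{pmatrix}.$$
By (c), $Z_q^*$ is bounded below, so $\|\xi\|\lesssim\|g-S_0\theta\|\lesssim\|g\|$. A general right-hand side $(g,g')$ reduces to this case after subtracting from $\theta$ a preimage of $g'$ under $Z_q$ of norm $O(\|g'\|)$. Hence $\mathcal K^{-1}=O(1)$.

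By (a), $\mathcal K$ is $O(1)$-Lipschitz in the bounded coordinates
$$(u_1,\dots,u_d;\ s_1^{-1},\dots,s_q^{-1};\ s_{q+2},\dots,s_d).\tag{8}$$
Therefore $S^{-1}$ and $QZS^{-1}$ are $O(1)$ and $O(1)$-Lipschitz in (8). The same holds for $w^\top DZS^{-1}$, for each unit $w$.

**Step 2: traces, for fixed $V$.** In Steps 2 and 3 we apply (T2) with $t=A_0\eta$ for a large constant $A_0$. Each application is conditional on the matrix of the form, on the event that its norm is $O(1)$.

We have $S=M^{-1}\sum_jG_j^\top QG_j$. Let $S_{(j)}$ omit the $j$-th term. By (b), $S_{(j)}^{-1}=O(1)$. Since $S-S_{(j)}$ has rank at most $d$, the normalized traces of $S_{(j)}^{-1}$ and $S_{(j)}^{-2}$ equal $\tau$ and $\tau_2$ up to $O(1/P)$. By (T2) and a $\frac14$-net of the sphere in $\mathbb R^n$,
$$\tfrac1PG_jS_{(j)}^{-1}G_j^\top=\tau I+E_j,\quad E_j=O(\eta),\qquad \tfrac1PG_jS_{(j)}^{-2}G_j^\top=\tau_2I+O(\eta).$$
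Multiplying by $S$ on the right verifies the identity
$$G_jS_{(j)}^{-1}=\big(I+M^{-1}G_jS_{(j)}^{-1}G_j^\top Q\big)G_jS^{-1}=(I+\alpha E_jQD^{-1})\,DG_jS^{-1}.$$
Since $\|\alpha QD^{-1}\|_{\rm op}\le1/\tau$, it follows that
$$\tfrac1PDG_jS^{-1}G_j^\top=\tau I+O(\eta),\qquad \tfrac1PDG_jS^{-2}G_j^\top D=\tau_2I+O(\eta).\tag{9}$$
The first relation gives
$$1=\tfrac1P\operatorname{tr}(SS^{-1})=\frac1{MP}\sum_j\operatorname{tr}\big(QD^{-1}\,DG_jS^{-1}G_j^\top\big)=(\tau+O(\eta))\operatorname{tr}(QD^{-1}),$$
which is (3).

**Step 3: features, for fixed $V$ and fixed unit $\Omega$ and $w$.** By (7), $g:=B^*\Omega$ is Gaussian with covariance $(1+O(1/N))I_P/P$. It is independent of $Z$. By (T2) and (9),
$$\|w^\top DZS^{-1}g\|^2=\frac1{MP}\sum_jw^\top DG_jS^{-2}G_j^\top Dw+O(\eta)=\tau_2+O(\eta).$$
By (7), the cross-covariance of $\bar J_c^\top w$ and $g$ is $(\beta w^\top\Omega\Phi^\top e_c+O(1/N))I_P/P$. So (T2) gives
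$$w^\top\bar J_cS^{-1}g=\beta\tau\,w^\top\Omega\Phi^\top e_c+O(\eta).$$
The matrix $J_i-\bar J_{c(i)}$ is a function of $Z$ and is $O(1)$. Given $Z$, the scalar $w^\top(J_i-\bar J_{c(i)})S^{-1}g$ is centered Gaussian with variance $O(1/P)$. It is therefore $O(\eta)$, with a failure probability of the same form.

**Step 4: uniformity.** Take a $1/N$-net of the coordinates (8), of $\Omega$ and of $w$. It has $N^{O(n)}$ points. Each estimate above fails with probability at most $2N^{-c_2A_0^2n}$ for a constant $c_2>0$. For large $A_0$, a union bound leaves a failure probability below $\frac12N^{-n}$. By Step 1, the left side of (3) and the scalars in Step 3 are $O(1)$-Lipschitz. The estimates thus hold for all $V$, $\Omega$ and $w$, which proves (3)–(5). Averaging (4) over each class gives $B\theta=\tau\Omega+O(\eta\|\Omega\|)$. ∎

### B.3 Proof of Theorem 5.1

We work on the events of Appendix B.2. Consider a critical point of (2) with positive semidefinite Hessian. Then $b'=0$ and $w_0^\top X\theta=0$. Let $r:=y-VX\theta$. We use twice that a direction of zero curvature lies in the kernel of such a Hessian.

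**Step 1: $w_0=0$ and $\operatorname{rank}V>q$.** First, $r\ne0$. Otherwise $V$ has rank $d$ and $VZ\theta=0$. Lemma B.1(b) then gives $\theta=0$ and $r=y$, a contradiction.

Suppose $w^\top X\theta=0$ for a unit $w$. The loss is constant in each direction $\dot V=vw^\top$, so the mixed derivatives vanish:
$$\langle r,vw^\top X\dot\theta\rangle=0\quad\text{for all }v,\dot\theta.$$
If $q\ge1$, then $w^\top X$ is onto by (c), so $r=0$. If $q=0$, then $\theta=0$ by (b), so $r=y$, and the display contradicts the surjectivity of $B$. Thus $X\theta$ has rank $n$, and $w_0=0$.

Suppose $\operatorname{rank}V\le q$. Take unit $u,v$ with $Vu=0$ and $v^\top V=0$. By (c), choose $\dot\theta$ with $B\dot\theta=uv^\top$ and $VZ\dot\theta=0$. The loss is constant in the direction $\dot\theta$. Its mixed derivative with $\dot V=vu^\top$ is $-2v^\top\Upsilon v\neq0$, a contradiction.

The scaling $(W,\theta)\mapsto(tW,\theta/t)$ preserves the loss, so we may assume that $V$ is normalized. Along a line with direction $(\dot V,\dot\theta)$, the quadratic coefficient of the loss is
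$$\|\dot VX\theta+VX\dot\theta\|^2-2\langle r,\dot VX\dot\theta\rangle\ \ge\ 0.\tag{10}$$

**Step 2: first-order conditions.** Put $\Lambda:=(I-VB\theta)\Upsilon/\lambda$ and $\Omega:=V^\top\Lambda$. Then
$$r=[\lambda\Lambda\Upsilon^{-1/2},\,-\sqrt\lambda\,VZ\theta].$$
Stationarity in $\theta$ says $\theta=S^{-1}B^*\Omega$. Stationarity in $V$ gives $r(y-r)^\top=0$, that is,
$$\Lambda=\lambda^{-1}rr^\top=\lambda\Lambda\Upsilon^{-1}\Lambda^\top+V(Z\theta)(Z\theta)^\top V^\top .$$
In particular, $\Lambda$ is positive semidefinite. Let $\ell_k:=v_k^\top\Lambda v_k$ and $\omega:=\sqrt{\tau\tau_2}\,\|\Omega\|$. By (5),
$$\ell_k=\lambda\|\Upsilon^{-1/2}\Lambda v_k\|^2+(1+O(\eta))\frac{\omega^2s_k}{\tau(1+\alpha\tau s_k)^2}.\tag{11}$$
For $k=q+1$ we have $\ell_k=u_k^\top\Omega v_k\le\|\Omega\|$, so (11) gives $\|\Omega\|^2\lesssim\|\Omega\|$. Hence $\Omega$, $\theta$ and $\|VZ\theta\|^2=\langle\Omega,B\theta\rangle$ are all $O(1)$.

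**Step 3: no small singular values.** Take a unit $u\in\ker V$ and any unit $v$. By (c), choose $\dot\theta=O(1)$ with $B\dot\theta=uv^\top$ and $Z_q\dot\theta=0$. Then $VB\dot\theta=0$ and $\|VZ\dot\theta\|=O(1)$. Also $u^\top B\theta=\tau u^\top\Omega+O(\eta)=O(\eta)$. With $\dot V=vu^\top$, inequality (10) becomes
$$O(\eta^2)+O(\lambda)-2\lambda\,v^\top\Lambda v\ge0 .$$
So $\lambda\Lambda=O(\eta^2)$ and $VB\theta=I+O(\eta^2)$. Since $B\theta=O(1)$, we get $s_d\gtrsim1$, and then $\Lambda=O(1)$.

**Step 4: bounded singular values are equal.** Using $B\theta=\tau\Omega+O(\eta)$,
$$1+O(\eta^2)=v_k^\top V(B\theta)v_k=\tau s_k\ell_k+O(\eta\sqrt{s_k}).$$
If $s_k=O(1)$, we multiply (11) by $\tau s_k$ and obtain
$$\omega=s_k^{-1}+\alpha\tau+O(\eta).\tag{12}$$
The case $k=q+1$ gives $\omega=1+\alpha\tau+O(\eta)$. So $s_k=1+O(\eta)$ for all $k$, provided that $s_1=O(1)$. This proviso is automatic if $q=0$.

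**Step 5: no large singular values.** Let $q\ge1$, $r_1:=v_1^\top r$ and $y_1:=v_1^\top y$. Take $\dot V=v_1v_1^\top V$. Since $\langle r_1,y_1-r_1\rangle=0$, the left side of (10) equals
$$\|v_1(y_1-2r_1)+VX\dot\theta\|^2-\|r_1\|^2 .$$
Writing dist for the distance to the range of $VX$, we get
$$\|r_1\|\le\operatorname{dist}(v_1y_1)+2\operatorname{dist}(v_1r_1).\tag{13}$$

For the first distance, choose $\theta'$ in the range of $S^{-1}B^*$ with $B\theta'=u_1v_1^\top/\sqrt{s_1}$. This is possible because $BS^{-1}B^*=\tau I+O(\eta)$. Then
$$\operatorname{dist}(v_1y_1)^2\le\lambda\,\theta'^\top S\theta'=(1+O(\eta))\frac{\lambda}{\tau s_1}.$$

For the second, use (c) to choose $\theta''$ such that $X\theta''-u_1r_1/\sqrt{s_1}$ has its first $d$ columns zero and is annihilated by $U_q^\top$. We can take $\|\theta''\|\lesssim\|r_1\|/\sqrt{\lambda s_1}$. Only the $Z$-part of the rows $k>q$ contributes to $VX\theta''-v_1r_1$. Hence
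$$\operatorname{dist}(v_1r_1)\lesssim\sqrt\lambda\,\|\theta''\|\lesssim\|r_1\|/\sqrt{s_1}.$$

Now $\|r_1\|^2=\lambda\ell_1$, and $\ell_1$ is at least the last term of (11). So (13) yields
$$\big(1-O(s_1^{-1/2})\big)\,\frac{1+\alpha\tau}{s_1^{-1}+\alpha\tau}\le1+O(\eta).$$
For $s_1\ge2$, the fraction exceeds one by a positive constant, because $\alpha\tau=O(1)$. Hence $s_1=O(1)$.

**Step 6: collapse.** We now have $V=U^\top+O(\eta)$ for some $U\in\mathbb R^{n\times d}$ with orthonormal columns. From $I+O(\eta)=VB\theta=\tau VV^\top\Lambda+O(\eta)$ we get $\tau\Omega=U+O(\eta)$.

Set $a:=\beta$ and $T:=U\Phi^\top$. Then (4) is the first condition of Definition 2.1, and $\beta W=\Phi V$ gives the second. The third follows from $b'=0$, since
$$b=\pi-T^\top T\pi+O(\eta)=\tfrac1C\mathbf 1+O(\eta).$$

Equation (3) gives $1/\tau=d-\alpha+O(\eta)$, and (12) gives $\omega=d/(d-\alpha)+O(\eta)$. By (5), $(Z\theta)(Z\theta)^\top=\omega^2\tau^{-1}D^{-2}+O(\eta)$. Up to $O(\eta)$, the matrix $D$ equals $d/(d-\alpha)$ on the range of $T$ and $1$ on its orthogonal complement. This proves (6).

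It remains to show that the minimum is attained. Define the scale-invariant function
$$F(V):=\lambda^{-1}\min_\theta\|VX\theta-y\|^2 .$$

**Lemma B.2.** *Let $j\in\{0,1\}$ with $j\le q$, and let $F_j:=(d-j)(d-\alpha)\alpha/(\alpha-j)$.*

*(a) If $s_{j+1}=\dots=s_d=1$, and $s_1\ge1/\eta$ in the case $j=1$, then $F(V)=F_j+O(\eta)$.*

*(b) There are constants $R,\gamma>0$ such that $F(V)\ge F_j+\gamma$ whenever $s_d=0$ or $s_{j+1}>Rs_d$.*

*Proof.* If $v^\top V=0$ for a unit $v$, then $\lambda F\ge\|v^\top y\|^2\ge\delta$. This settles the case $s_d=0$. Otherwise normalize $V$. Quadratic duality gives
$$F(V)=\max_\Lambda\Big\{2\operatorname{tr}\Lambda-\lambda\|\Lambda\Upsilon^{-1/2}\|^2-\langle V^\top\Lambda,BS^{-1}B^*(V^\top\Lambda)\rangle\Big\}.$$
By Theorem 4.2,
$$(1-O(\eta))\sum_k\frac1{\tau s_k+\lambda/\delta}\le F(V)\le(1+O(\eta))\sum_k\frac1{\tau s_k}.$$
In (b) we may assume $F\le F_j+1$, which forces $s_d\gtrsim1$. In both parts, the numbers $\chi_k:=\alpha+1/(\tau s_k)$ therefore satisfy
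$$F=\sum_k(\chi_k-\alpha)+O(\eta),\qquad\sum_k\chi_k^{-1}=1+O(\eta),$$
where the second relation is (3).

Let $\chi_*:=\alpha(d-j)/(\alpha-j)$. Then
$$\frac j\alpha+\frac{d-j}{\chi_*}=1,\qquad F_j=(d-j)(\chi_*-\alpha),\qquad\chi_*-\alpha\ge\delta .$$
In (a), the constraint gives $\chi_k=\chi_*+O(\eta)$ for $k>j$, and the claim follows.

In (b), we have $\chi_k=\alpha+O(1/R)$ for $k\le j+1$. Sum the identity $\chi_k=2\chi_*-\chi_*^2/\chi_k+(\chi_k-\chi_*)^2/\chi_k$ over $k>j$. This gives
$$F\ge F_j+\frac{(\chi_{j+1}-\chi_*)^2}{\chi_{j+1}}-O(1/R)-O(\eta).$$
For large $R$ the middle term is at least $\delta^2/(4d)$. ∎

Take $j=0$. The infimum of $F$ equals its infimum over the compact set $\{\|V\|=1,\ s_1\le Rs_d\}$. There $VX$ is injective, so $F$ is continuous. A minimizer of $F$, with its optimal $\theta$ and with $w_0=0$, $b'=0$, minimizes $\mathcal L$. ∎

### B.4 Proof of Theorem 5.2

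For $\alpha<d$, Theorem 5.1 and (T3) show that almost every trajectory tends to infinity or converges to an $O(\eta)$-collapsed point.

**Part 1.** Here $q=0$. Lemma B.1(b), applied to each row of $W$, gives $\frac2N\mathcal L\gtrsim\lambda\|W\|^2\|\theta\|^2$. So $\|W\|\,\|\theta\|$ is bounded along each trajectory. The scaling symmetry of the loss conserves $\|W\|^2-\|\theta\|^2$. Hence $W$ and $\theta$ are bounded, and so is $b$, by (2). No trajectory tends to infinity.

**Part 3.** Put $V_0:=\beta\Phi^\top W_0$ and $B_0:=H_0\Phi/\beta$, so that $V_0B_0=I_d$. Fix a unit $w\in\ker V_0$. The map
$$\theta\mapsto\big(B\theta,\ V_0Z\theta,\ w^\top(Z\theta)e_1\big)$$
has $nd+dM+1\le P$ Gaussian rows with nondegenerate joint law. It is almost surely onto. Choose $\theta$ with image $(B_0,0,t)$, and set $W=W_0$ and $b'=0$. The loss is zero, the centered class means are $H_0$, and $\operatorname{tr}\Sigma_W\ge\beta^2\lambda t^2$. Stability follows from (T3).

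**Part 2.** Now $q\ge1$ and $d\ge2$. We construct a valley at infinity. Write $\nu:=N-1$.

*Step 1: coordinates at infinity.* Let $\mathcal P$ be the manifold of triples $p=(u,v,V')$, where $u\in\mathbb R^n$ and $v\in\mathbb R^d$ are unit vectors and
$$\operatorname{rank}V'=d-1,\qquad\|V'\|=1,\qquad V'u=0,\qquad v^\top V'=0 .$$
With $y_v:=(I-vv^\top)y$, define for $\rho\in\mathbb R$
$$\lambda\tilde F(p,\rho):=\min_{\theta,\zeta}\Big\{\|\zeta\|^2+\|V'X\theta-y_v\|^2:\ (X\theta)^\top u=\rho\,(y^\top v+\zeta)\Big\}.\tag{14}$$
For $\rho\ne0$ we have $\tilde F(p,\rho)=F(V'+vu^\top/\rho)$.

The linear part of the constraint is onto, by Lemma B.1(c). The quadratic part of the objective is positive definite on its kernel, by Lemma B.1(b). So the optimality system is invertible, and $\tilde F$ is smooth, also at $\rho=0$.

Apply Lemma B.2 with $j=1$ and let $\rho\to0$. Then $\tilde F(\cdot,0)$ takes a value $F_1+O(\eta)$. It is at least $F_1+\gamma$ wherever the nonzero singular values of $V'$ have a ratio above $\sqrt R$. Hence it attains its minimum $F_*$ on a nonempty compact set $\mathcal M\subset\mathcal P$.

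*Step 2: optimality conditions on $\mathcal M$.* Let $p\in\mathcal M$, and let $\theta$ solve (14) at $\rho=0$ with Lagrange multiplier $2z\in\mathbb R^\nu$. Put $A:=X\theta$ and $r':=V'A-y_v$. Then
$$X^*\Xi=0\quad\text{for }\Xi:=V'^\top r'+uz^\top,\qquad \lambda\,\partial_\rho\tilde F(p,0)=-2z^\top y^\top v .$$
If $r'=0$, then $V'Z\theta=0$ and $u^\top Z\theta=0$. This gives $\theta=0$ and $y_v=0$, which is false. So $r'\ne0$. Since $V'^\top$ is injective on $v^\perp$ and has range orthogonal to $u$, also $\Xi\ne0$.

The matrix $A$ has rank exactly $n-1$. Indeed, suppose $u'^\top A=0$ for a unit $u'\perp u$.

- If $d=2$, Lemma B.1(b) gives $\theta=0$. Then $F_*\ge\delta/\lambda$, which is false.
- If $d\ge3$, add $t\,v'u'^\top$ to $V'$, with a unit $v'\perp v$. The objective at $\theta$ is unchanged. For large $t$ the rank is still $d-1$, but the singular value ratio is unbounded. After rescaling, this contradicts Step 1.

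At $\rho=0$, the value of (14) is unchanged if we rescale $u$ or $V'$, or replace $V'$ by $V'(I-uu^\top/\|u\|^2)$. We may therefore vary $u$ freely, and vary $V'$ subject only to $v^\top V'=0$. This gives $Az=0$ and $r'A^\top=0$. In particular, $V'=y_vA^+$.

Let $\Pi:=A^+A$. Replacing $(v,V')$ by a nearby pair $(\tilde v,y_{\tilde v}A^+)$ gives the objective $\|y_{\tilde v}(I-\Pi)\|^2$ at $\theta$. So $v$ locally maximizes the Rayleigh quotient of $y(I-\Pi)y^\top$, and is a top eigenvector. This matrix is nonzero because $r'\neq0$. With $g:=y^\top v$ and $g^\perp:=(I-\Pi)g$, we conclude that
$$g^\perp\ne0,\qquad y_vg^\perp=0 .$$

*Step 3: almost surely $\partial_\rho\tilde F(\cdot,0)\ne0$ on $\mathcal M$.* Suppose the derivative vanishes, so that $z\perp g$. We bound the dimension of the semialgebraic set of possible pairs $(A,\Xi)$, dropping the normalization of $V'$.

- The pair $(u,v)$ contributes $n+d-2$.
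- The row space $\mathcal R$ of $A$ contributes at most $(\nu-d)+(n-2)(\nu-n)$. Indeed, $g^\perp$ lies in $\ker y_v$ and on the sphere $\|g^\perp\|^2=\langle g^\perp,g\rangle$, a set of dimension at most $\nu-d$. If $g^\perp\ne g$, then $\mathcal R$ contains $g-g^\perp$ and is orthogonal to $g^\perp$, which leaves $(n-2)(\nu-n)$ dimensions. If $g^\perp=g$, then $\mathcal R$ is orthogonal to $g$, which gives the smaller total $(n-1)(\nu-n)$.
- Given $u$ and $\mathcal R$, the matrix $A$ contributes $(n-1)^2$. It determines $V'$ and $r'$.
- The vector $z$ is orthogonal to $\mathcal R$ and to $g\notin\mathcal R$, and contributes $\nu-n$.

The sum is $n\nu-1$. This set of pairs does not depend on $X$, and it is invariant under $(A,\Xi)\mapsto(tA,\Xi/t)$. So we may take $\|\theta\|=1$, and the triples $(\theta,A,\Xi)$ form a set of dimension at most $n\nu+P-2$.

For each triple, the linear maps $X$ with $X\theta=A$ and $X^*\Xi=0$ form an empty set or an affine space of codimension $n\nu+P-1$. Their union is semialgebraic of positive codimension. Since $X$ has a density, it avoids this union almost surely.

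*Step 4: the valley.* The function $\tilde F$ is invariant under $(u,\rho)\mapsto(-u,-\rho)$. By Step 3, the set
$$\mathcal M_+:=\{p\in\mathcal M:\partial_\rho\tilde F(p,0)>0\}$$
is therefore nonempty and compact. Choose a relatively compact open set $\mathcal U\supset\mathcal M_+$ and $0<\rho_0\le\min(\varepsilon,\frac12)$ such that $\partial_\rho\tilde F>0$ on $\overline{\mathcal U}\times[0,\rho_0]$. Then $\partial\mathcal U$ contains no point of $\mathcal M$. So for some $\gamma'\in(0,1)$,
$$\tilde F\ge F_*+\gamma'\quad\text{on }\ (\partial\mathcal U\times[0,\rho_0])\cup(\overline{\mathcal U}\times\{\rho_0\}).\tag{15}$$

Consider the cone
$$\mathcal O:=\{t(V'+vu^\top/\rho):\ t>0,\ p\in\mathcal U,\ 0<\rho<\rho_0\}.$$
It is open, because its elements have a simple top singular value. On $\mathcal O$ we have $\sigma_2\le\varepsilon\sigma_1$. A boundary point of rank $d$ has its coordinates in the set in (15). A boundary point of lower rank has $F\ge\delta/\lambda$. Thus $F\ge F_*+\gamma'$ on $\partial\mathcal O$.

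The initializations with $V\in\mathcal O$ and $\frac2N\mathcal L<\lambda(F_*+\gamma')$ form an open set. It is nonempty: take $p\in\mathcal M_+$, a small $\rho$, the optimal $\theta$, and $w_0=0$, $b'=0$. Along the flow, $\frac2N\mathcal L$ decreases and is at least $\lambda F(V)$. So $V(t)$ stays in $\mathcal O$, and so does any limit point.

A critical point of $\mathcal L$ with $V\in\mathcal O$ would have $w_0^\top X\theta=0$, so its $\theta$ would be optimal for $V$. Then $\nabla F(V)=0$, which contradicts $\partial_\rho\tilde F>0$. By (T3), all these trajectories tend to infinity. ∎
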